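# The Side Information Needed for Robust Fairness with Noisy Protected Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust optimization can guarantee fairness for the true protected groups when only noisy group labels are observed, but it loses accuracy on whatever the noise model leaves undetermined. We ask how detailed the noise model must be for this loss to vanish. A noise model of order $k$ lists the feature moments up to degree $k$ for each pair of true and noisy groups. Order zero is the usual confusion matrix.

First, suppose the groups share a well-conditioned log-concave component. We prove that every classifier that is not nearly constant either has an undetermined disparity of order $1/\sqrt k$ or randomizes that fraction of its decisions, whatever the dimension or model class. For Gaussian features we find the sharp constant, which linear classifiers attain. For independent binary features, the only deterministic exceptions essentially depend on boundedly many features. Second, we show that a small randomization of a linear classifier reduces the undetermined disparity to $e^{-\Omega(k)}$. At fairness slack $\alpha$, deterministic classifiers therefore need order $\alpha^{-2}$, while stochastic ones need only order $\log(1/\alpha)$. The proofs also give an $L_1$ analogue of Bourgain's junta theorem.

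## 1 Introduction

Group-based fairness criteria ask a classifier to treat protected groups alike, for instance by accepting their members at similar rates. The group labels needed to enforce these criteria are often unreliable. They may be self-reported, out of date, or imputed, and the errors may fall on exactly the people whom the classifier treats differently.

Wang et al. [1] handle this with robust optimization. Building on the auditing criteria of Kallus et al. [2], they require fairness under every assignment of true groups that agrees with a given noise model. The guarantee needs no independence assumption, but it is costly: in their experiments the error climbs toward that of the trivial classifier as the noise grows. They also find that the cost falls when a single noise rate per group is replaced by a full confusion matrix.

How much must be known about the noise before the guarantee becomes cheap? We study the natural continuation of their two noise models. The holder of the auxiliary data releases, for each true and noisy group, all feature moments of degree at most $k$. For binary features these are the $k$-way cross-tabulations that a census office might publish. With $D$ features the release has about $D^k$ entries, so the required order matters a great deal.

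**Contributions:**

1. We prove a dimension-free lower bound of order $1/\sqrt k$ on the conservatism of the robust constraints plus the amount of randomization in the classifier. It holds for all measurable classifiers and allows dependent, non-Gaussian features (Theorem 1).
2. For deterministic classifiers we find the sharp constant under Gaussian features and show that linear classifiers are asymptotically the easiest to certify (Theorem 2). We prove a corresponding junta theorem for binary features (Theorem 3).
3. We show that stochastic classifiers reach exponentially small slack at an accuracy cost of $O(1/\sqrt k)$, for an arbitrary noise mechanism (Theorem 4). This cost is optimal.

Together these results give closed-form limits for the optimal robust error in a basic example (Section 7). They also show that the order of randomization and worst case matters. The ideal algorithm of [1] returns a mixture of classifiers and controls the average of their worst-case violations. That criterion still needs $k$ of order $\alpha^{-2}$. Controlling the worst-case violation of the mixture needs only $k$ of order $\log(1/\alpha)$.

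The difficulty in the lower bounds is uniformity. A training algorithm chooses its classifier after seeing $k$, and may use a very intricate decision boundary in very high dimension. We split the feature distribution into one-dimensional pieces, chosen so that the classifier has nearly the same acceptance rate on each. A decision boundary must then cross the pieces, and we compute the cost of one crossing.

## 2 Related work

**Fairness with noisy protected groups:** When the noise is independent of the features, the constraints can be corrected directly [3, 4, 5]. Without such an assumption, disparities are only partially identified [2], which motivates the robust programs of [1]. Celis et al. [6] prove limits under adversarial perturbations, and give an example in which the distributionally robust program of [1] has nearly trivial accuracy. These works fix the side information, whereas we determine how the limits change as it grows.

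**Polynomial approximation in $L_1$:** Matching moments is dual to $L_1$ approximation by polynomials, a fact used in agnostic learning [7, 8]. For Gaussian halfspaces the error at degree $k$ has order $1/\sqrt k$ [9, 10]. Pesenti et al. [11] extend the upper bound, up to a logarithm, to sets of bounded Gaussian surface area. Lower bounds are known for particular classes [7, 12].

The best general lower bound we know is due to Diakonikolas et al. [7]. It is the noise sensitivity at scale $(\log k/k)^2$, divided by $\log k$. This is strong for very noise-sensitive functions, but for an arbitrary balanced function it guarantees only order $1/k$; its lack of tightness is noted in [11]. We obtain the optimal order $1/\sqrt k$ and the optimal constant, and extend the order to a class of log-concave distributions.

**Junta theorems:** Bourgain [13] showed that a Boolean function with very little Fourier weight above level $k$ is close to a junta, that is, a function of few coordinates. Kindler et al. [14] obtained the threshold $k^{-1/2}$ by working in Gaussian space and applying the invariance principle [15]. We transfer to binary features in the same way. Their $L_2$ statement does not give ours, because the $L_1$ and $L_2$ norms of a degree-$k$ polynomial can differ by a factor exponential in $k$.

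**Tools:** Our decomposition is a form of localization [16, 17]. Steering stochastic localization so that it preserves one expectation and leaves one free direction is an idea of Eldan, Koehler and Zeitouni [18]. We implement it with noisy observations, as in [19]. Lemma 3 is a classical kind of weighted polynomial inequality [20, 21]. Periodization is standard in extremal problems for band-limited functions [22]. The smoothing in Theorem 4 is the Fourier mollification used in [10]. Our contributions are the uniform lower bounds and the resulting analysis of robust fair training.

## 3 Optimization problem setup

Let $X\in\mathbb R^D$ be the features, with all moments finite, and let $Y\in\{0,1\}$ be the label. Let $G\in\{1,\dots,m\}$ be the true group and $\hat G\in\{1,\dots,\hat m\}$ the noisy group. Write $P_j=P(G=j)>0$, and write $\mu(u)$ for $\int u\,d\mu$.

We work with populations. The practitioner knows the law of $(X,Y,\hat G)$ and the **noise model of order $k$**, which consists of the numbers
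$$\mathbb E[\mathbb 1\{G=j,\hat G=l\}\,p(X)],\qquad p\in\mathcal P_k .$$
Here $\mathcal P_k$ is the space of real polynomials of degree at most $k$.

A soft group assignment is a conditional distribution $w(j\mid x,l)$ for $G$ given $(X,\hat G)$. Let $w^*$ be the true one. Let $\mathcal W_k$ be the set of assignments that reproduce the noise model of order $k$. The practitioner's information cannot rule out any member of $\mathcal W_k$.

A classifier is a measurable function $q(x,l)\in[0,1]$, the probability of a positive decision. It is *deterministic* if its values lie in $\{0,1\}$. It is *linear* if each $q(\cdot,l)$ is the indicator of a halfspace, possibly empty or all of $\mathbb R^D$. The demographic disparity of group $j$ under $w$ is
$$g_j(q,w)=\frac{\mathbb E[q(X,\hat G)\,w(j\mid X,\hat G)]}{P_j}-\mathbb E[q(X,\hat G)].$$
The robust training problem with slack $\alpha$ is
$$\min_q\ \mathbb E|q(X,\hat G)-Y|\quad\text{s.t.}\quad \sup_{w\in\mathcal W_k}\pm g_j(q,w)\le\alpha\quad\text{for all } j \text{ and both signs}.\tag{1}$$
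For $k=0$ and deterministic $q$, these are the soft-assignment constraints of [1] for demographic parity. The constraints for equality of opportunity have the same form after conditioning the population and the noise model on $Y=1$. From now on, $k\ge1$.

We compare three versions of (1).

- The **deterministic** problem allows all deterministic classifiers.
- The **averaged** problem allows distributions over deterministic classifiers $f$, with constraints $\mathbb E_f\sup_w\pm g_j(f,w)\le\alpha$. This is the form of the guarantee for the ideal algorithm of [1].
- The **stochastic** problem allows all classifiers $q$. It is convex.

Define the **conservatism** of the constraint for group $j$ as
$$\Delta_j(q)=\sup_{w\in\mathcal W_k}g_j(q,w)-g_j(q,w^*).$$
Since $g_j(1-q,w)=-g_j(q,w)$, adding the two constraints shows that every feasible $q$ satisfies
$$\Delta_j(q)+\Delta_j(1-q)\le2\alpha.\tag{2}$$
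In the averaged problem, (2) holds in expectation over $f$.

## 4 Bounds for arbitrary classifiers

### 4.1 Measuring overlap between groups

A lower bound requires that the true groups be confusable.

**Assumption 1.** There are probability distributions $\mu_l$ and numbers $\rho_{jl}\ge0$ such that, for all $j,l$ and all measurable $A$,
$$P(X\in A,\,G=j,\,\hat G=l)\ge\rho_{jl}\,\mu_l(A).$$

Set $\rho_l=\sum_j\rho_{jl}$ and $\beta_{jl}=\rho_{jl}/\rho_l$. Define the **overlap**
$$\omega_{jl}=\rho_l\,\beta_{jl}(1-\beta_{jl})/P_j,$$
with $\omega_{jl}=0$ if $\rho_l=0$. If $G$ and $X$ are independent given $\hat G$, the assumption holds with equality and $\omega_{jl}=P(\hat G=l\mid G=j)\,P(G\ne j\mid\hat G=l)$.

Call a distribution **$\kappa$-conditioned** if, after an invertible affine change of coordinates, it has density $e^{-V}$ with $V\in C^2$ and $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$. The $1$-conditioned distributions are the nondegenerate Gaussians.

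### 4.2 Bounding conservatism using overlap

Let $v(t)=\max\{0,\min\{t,1-t\}\}$. For a classifier $q$, put
$$a_l=\mu_l\big(q(\cdot,l)\big),\qquad r_l=\mu_l\big(v(q(\cdot,l))\big).$$
Thus $a_l$ is an acceptance rate, and $r_l$ is the probability that the classifier makes the less likely of its two decisions.

**Theorem 1.** (proof in Appendix A.) *Suppose Assumption 1 holds and each $\mu_l$ is $\kappa$-conditioned. With $C_0=1005$, every classifier $q$ satisfies*
$$\Delta_j(q)+\sum_l\omega_{jl}\,r_l\ \ge\ \frac1{C_0\sqrt{\kappa k}}\sum_l\omega_{jl}\,v(a_l).$$

The quantities $r_l$ and $v(a_l)$ are the same for $q$ and $1-q$. By (2), a feasible deterministic classifier therefore has
$$\sum_l\omega_{jl}\,v(a_l)\le C_0\,\alpha\sqrt{\kappa k}.$$
When $k\ll\alpha^{-2}$, it must be nearly constant on each overlap component. The same holds on average in the averaged problem. Enlarging the model class cannot help.

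## 5 Robust Approach 1: Deterministic classifiers

### 5.1 The sharp constant for Gaussian features

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The Gaussian isoperimetric profile is $\mathcal I(a)=\varphi(\Phi^{-1}(a))$ for $a\in(0,1)$, and we set it to zero elsewhere.

Below, $\epsilon_k$ denotes a sequence tending to zero. It may depend on the numbers $\beta_{jl}$ and $\omega_{jl}$, but **not on the dimension or the classifier**.

**Theorem 2.** (proof in Appendix B.1–B.2.) *Suppose Assumption 1 holds and each $\mu_l$ is a nondegenerate Gaussian. Every deterministic classifier $f$ satisfies*
$$\Delta_j(f)\ge\frac{\pi}{\sqrt{2k}}\Big(\sum_l\omega_{jl}\,\mathcal I(a_l)-\epsilon_k\Big).$$
*If Assumption 1 holds with equality, every linear classifier satisfies the reverse inequality with $+\epsilon_k$ in place of $-\epsilon_k$.*

In the equality case, linear classifiers are thus asymptotically the least conservative among all deterministic classifiers with given acceptance rates.

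### 5.2 Binary features

With binary features, the noise model determines the disparities of any classifier that reads at most $k$ features. The next result shows that dependence on few features is the only way around the bound.

**Theorem 3.** (proof in Appendix B.3.) *Suppose Assumption 1 holds and each $\mu_l$ is a product distribution on $\{0,1\}^D$ with marginals in $[\lambda,1-\lambda]$, where $\lambda>0$. Let $f$ be deterministic. For a set of features $J$, write $a_{l,J}=\mathbb E_{\mu_l}[f(X,l)\mid X_J]$. There is a constant $C$, depending only on $\lambda$ and the $\beta_{jl}$, such that:*

*(a) For every $\epsilon\in(0,1)$ there are sets $J_l$ of size at most $C^k\epsilon^{-6}$ with*
$$\Delta_j(f)\ge\frac1{C_0\sqrt k}\sum_l\omega_{jl}\big(\mathbb E\,v(a_{l,J_l})-\epsilon\big).$$

*(b) There are sets $J_l$ of size at most $C^k$ with*
$$\Delta_j(f)\ge\frac\pi{\sqrt{2k}}\Big(\sum_l\omega_{jl}\,\mathbb E\,\mathcal I(a_{l,J_l})-\epsilon_k\Big).$$

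Here $\mathbb E\,v(a_{l,J})$ is exactly the probability, under $\mu_l$, that $f(\cdot,l)$ disagrees with the closest deterministic rule that reads only $X_J$.

### 5.3 Consequences beyond fairness

**Corollary 1.** (proof in Appendix B.4.) *Let $f$ take values in $\{0,1\}$, let $a=\mu(f)$, and let $p\in\mathcal P_k$.*

*(i) If $\mu$ is $\kappa$-conditioned, then $\mu(|f-p|)\ge v(a)/(C_0\sqrt{\kappa k})$. If $\mu$ is Gaussian, then $\mu(|f-p|)\ge(\frac\pi2\mathcal I(a)-\epsilon_k)/\sqrt{2k}$, and halfspaces attain this constant.*

*(ii) Let $\mu$ be a product distribution as in Theorem 3, and let $\epsilon\in(0,1)$. If $\mu(|f-p|)\le\epsilon/\sqrt k$, then $f$ agrees with a function of at most $C^k\epsilon^{-6}$ coordinates, except with probability $(C_0+1)\epsilon$.*

Diakonikolas et al. [7] convert lower bounds on $L_1$ degree into statistical query lower bounds for agnostic learning under the Gaussian. Part (i) supplies the degree bound $\Omega(1/\epsilon^2)$ at error $\epsilon$, uniformly over all concepts whose mean is bounded away from $0$ and $1$.

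## 6 Robust Approach 2: Stochastic classifiers

Theorem 1 leaves one way out, which is to randomize about a $1/\sqrt k$ fraction of the decisions. We now show that this suffices. Assumption 1 is not needed, and $G$ may depend on the features arbitrarily.

**Assumption 2.** For each $l$, in suitable affine coordinates, $\mathbb E[e^{\theta\cdot X}\mid\hat G=l]\le e^{|\theta|^2/2}$ for all $\theta$. In these coordinates, $\theta\cdot X$ has conditional density at most $B$ for every unit vector $\theta$.

Let $U$ have density proportional to $(\sin(u/8)/u)^4$. For a linear classifier $f(x,l)=\mathbb 1\{\theta_l\cdot x>t_l\}$ with $|\theta_l|=1$, define
$$\tilde f(x,l)=P\big(\theta_l\cdot x+U/\sqrt k>t_l\big).$$
Where $f(\cdot,l)$ is constant, leave it unchanged.

Let $T_{jl}=P(\hat G=l\mid G=j)$ and $P_{\min}=\min_jP_j$. Let $\mathrm{OPT}$ be the infimum of the error over mixtures of linear classifiers with $|g_j(q,w^*)|\le\alpha$ for all $j$. This is the benchmark for a practitioner who knows the true groups.

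**Theorem 4.** (proof in Appendix C.) *Under Assumption 2:*

*(a) Every linear classifier $f$ satisfies $\mathbb E|\tilde f-f|\le7B/\sqrt k$ and*
$$\sup_{w\in\mathcal W_k}|g_j(\tilde f,w)-g_j(\tilde f,w^*)|\le e^{-k/2}/P_j .$$

*(b) Suppose $T$ has a right inverse with $\ell_\infty\to\ell_\infty$ norm $A$, and $k\ge2\ln\frac1{\alpha P_{\min}}$. Then some mixture of linear classifiers is feasible for the stochastic problem, and the infimum of the error over such mixtures is at most*
$$\mathrm{OPT}+\frac A{P_{\min}}\Big(\frac{21B}{\sqrt k}+2e^{-k/2}\Big).$$

## 7 Case studies

Both case studies are analytic, and the dimension is arbitrary. There are two equally likely groups. As in the experiments of [1], $\hat G$ is obtained by changing $G$ independently with probability $\gamma$, and we fix $\gamma\in(0,\frac12)$. The practitioner does not know that the changes are independent.

### 7.1 Case study 1: the optimal robust error

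Let $X\sim N(0,\mathrm{Id})$ be independent of the groups, and let $Y=\mathbb 1\{X_1>0\}$. A perfectly accurate and perfectly fair classifier exists, so any error is the price of the guarantee. Put
$$k^*=\pi\gamma^2(1-\gamma)^2/\alpha^2 .$$

**Corollary 2.** (proof in Appendix D.) *Let $\alpha\to0$ and $k/k^*\to\tau\in(0,\infty)$. The optimal errors have the following limits.*

| Problem | $\tau<1$ | $\tau\ge1$ |
|---|---|---|
| Deterministic | $\Phi\big(\sqrt{\ln(1/\tau)}\big)-\frac12$ | $0$ |
| Averaged | $(1-\sqrt\tau)/2$ | $0$ |
| Stochastic | $0$ | $0$ |

*Moreover, the optimal stochastic error is $\Theta(1/\sqrt k)$ whenever $2\ln(2/\alpha)\le k=o(k^*)$.*

### 7.2 Case study 2: groups with different features

Let the two groups have feature distributions $N(\pm u,\mathrm{Id})$, with $|u|$ fixed, and let $Y$ be arbitrary.

**Corollary 3.** (proof in Appendix D.) *Let $\alpha\to0$ with $2\ln(2/\alpha)\le k=o(\alpha^{-2})$. Every feasible deterministic classifier agrees with a constant classifier with probability $1-o(1)$. The optimal stochastic error is at most $\mathrm{OPT}+O(1/\sqrt k)$.*

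## 8 Conclusion

Richer noise models remove the conservatism of robust fair training, but for deterministic classifiers they do so no faster than $1/\sqrt k$ under our overlap conditions. Randomizing a comparable fraction of decisions makes the conservatism exponentially small, provided that the worst case is taken after the randomization.

Our results concern populations and exact moments. We do not treat estimated moments or the running time of training. The sharp constant for non-Gaussian log-concave features also remains open.

## Broader Impact

The lower bounds describe what can be guaranteed from given information. They do not show that a particular classifier is unfair, and domain knowledge may exclude the worst-case assignments. Both remedies have costs: detailed tables can expose sensitive attributes, and lotteries near a decision threshold may be unacceptable in some applications.

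## A Proofs for Section 4

Throughout the appendices, $R=\sqrt{2k}$ and $\mathcal N$ is the standard normal law on $\mathbb R$. We write $\hat u(z)=\int u(x)e^{izx}dx$. For $\beta\in(0,1)$, put
$$d(t)=\min\{|t|,|1-t|\},\qquad \ell_\beta(t)=\max\{(1-\beta)t,-\beta t\},\qquad L_\beta(t)=\min_{b\in\{0,1\}}\ell_\beta(b-t).$$
These functions and $v$ are 1-Lipschitz. The function $\ell_\beta$ is subadditive and positively homogeneous, and $\ell_\beta(t)\ge\beta(1-\beta)|t|$.

### A.1 From group assignments to polynomials

**Lemma 1.** *Under Assumption 1,*
$$P_j\,\Delta_j(q)\ge\sum_{l:\,\omega_{jl}>0}\rho_l\min_{p\in\mathcal P_k}\mu_l\big(\ell_{\beta_{jl}}(q(\cdot,l)-p)\big).$$

*Proof.* Fix $l$ with $\omega_{jl}>0$ and write $\beta=\beta_{jl}$. The functional $Q(u)=\min_p\mu_l(\ell_\beta(u-p))$ is sublinear on $L_1(\mu_l)$. The minimum exists because $\mathcal P_k$ is finite-dimensional.

By Hahn–Banach there is $\xi\in L_\infty(\mu_l)$ with $\mu_l(u\xi)\le Q(u)$ for all $u$, and equality at $u=q(\cdot,l)$. Since $Q(u)\le\mu_l(\ell_\beta(u))$, we have $-\beta\le\xi\le1-\beta$. Since $Q$ vanishes on $\mathcal P_k$, the function $\xi$ is orthogonal to $\mathcal P_k$.

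Within $\{\hat G=l\}$, add the signed measure $\rho_l\xi\mu_l$ to group $j$, and subtract $\rho_{il}\xi\mu_l/(1-\beta)$ from each group $i\ne j$. By Assumption 1, all measures remain nonnegative. Their sum is unchanged, because $\sum_{i\ne j}\rho_{il}=(1-\beta)\rho_l$. Their moments up to degree $k$ are also unchanged. Doing this for each such $l$ gives a member of $\mathcal W_k$ and increases $P_jg_j$ by the stated amount. ∎

### A.2 Reduction to one dimension

We use two standard facts [24]. Suppose a density $e^{-V}$ has $\nabla^2V\succeq H$ for a positive definite matrix $H$. Then its covariance is at most $H^{-1}$. If $H=\mathrm{Id}$, each centered unit projection $S$ satisfies $P(|S|>t)\le2e^{-t^2/2}$, and hence $\mathbb ES^{2n}\le2^{n+1}n!$.

**Lemma 2.** *Let $\mu$ be $\kappa$-conditioned on $\mathbb R^D$, let $u\in L_1(\mu)$, and let $\epsilon>0$. There is a random probability measure $\nu$ such that:*

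- *$\mathbb E\nu=\mu$;*
- *$\nu$ is supported on a line and is $\kappa$-conditioned on that line;*
- *$\mathbb E|\nu(u)-\mu(u)|\le\epsilon$.*

*Proof.* Assume $D\ge2$ and $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$. The first property gives $\mathbb E|\nu(u)-\nu(u')|\le\mu(|u-u'|)$. By approximation and scaling, we may therefore take $u$ smooth and compactly supported, with $|u|\le1$.

Fix $M>0$ and $\delta\in(0,\frac14]$. We draw $X\sim\mu$, reveal information about it, and let $\nu$ be its conditional law. This ensures $\mathbb E\nu=\mu$.

*Step 1: noisy observations.* During this step, $\nu$ has density proportional to
$$\exp\big(-V(x)+c\cdot x-\tfrac12x^\top Hx\big),\qquad H\succeq0,$$
starting from $c=0$ and $H=0$.

While the second smallest eigenvalue of $H$ is below $M$, take a plane spanned by eigenvectors for the two smallest eigenvalues. Choose, measurably, a unit vector $e$ in this plane with $\mathrm{Cov}_\nu(u,e\cdot X)=0$. Put $S=e\cdot(X-\mathbb E_\nu X)$ and reveal $y=\sqrt\delta S+Z$, where $Z$ is a fresh standard normal variable. This replaces $H$ by $H+\delta ee^\top$.

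Only the two eigenvalues belonging to the plane change, so all eigenvalues stay below $M+1$. Each observation adds $\delta$ to the trace. Hence there are at most $D(M+1)/\delta$ observations.

*Step 2: one observation barely moves $\nu(u)$.* Let $\bar u=u-\nu(u)$ and $\Lambda_y=\exp(\sqrt\delta Sy-\delta S^2/2)$. The observation has density $\varphi(y)\nu(\Lambda_y)$, and it changes $\nu(u)$ by $\nu(\bar u\Lambda_y)/\nu(\Lambda_y)$.

Jensen's inequality gives $\nu(\Lambda_y)\ge e^{-\delta/2}$. Also,
$$\int\Lambda_y(x)\Lambda_y(x')\varphi(y)\,dy=e^{\delta S(x)S(x')}.$$
The mean squared change is therefore at most
$$e^{\delta/2}\int\nu(\bar u\Lambda_y)^2\varphi(y)\,dy=e^{\delta/2}\sum_{n\ge0}\frac{\delta^n}{n!}\nu(\bar uS^n)^2\le e^{\delta/2}\sum_{n\ge2}2(2\delta)^n\le19\delta^2.$$
The terms $n=0,1$ vanish by centering and the choice of $e$. The other terms are bounded by Cauchy–Schwarz, which also justifies the expansion.

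The values $\nu(u)$ form a martingale. Their total mean squared change in Step 1 is thus at most $19D(M+1)\delta$.

*Step 3: restriction to a line.* Write $x=(s,z)$ in an eigenbasis of the final $H$, with $s\in\mathbb R$ along the smallest eigenvalue $\lambda_1$. Reveal $z$. The potential on the remaining line has second derivative in $[1+\lambda_1,\kappa+\lambda_1]$, so the conditional law is $\kappa$-conditioned.

Let $F(z)=\mathbb E_\nu[u\mid z]$. As $H$ has no cross terms between $s$ and $z$,
$$\nabla F=\mathbb E_\nu[\nabla_zu\mid z]-\mathrm{Cov}_\nu(u,\nabla_zV\mid z).$$
The function $\nabla_zV$ is $\kappa$-Lipschitz in $s$, and $\mathrm{Var}(s\mid z)\le1$. So $F$ is $(1+\kappa)\mathrm{Lip}(u)$-Lipschitz. Since $\mathrm{Cov}_\nu(z)\preceq\mathrm{Id}/M$, the mean squared change in this step is at most $(1+\kappa)^2\mathrm{Lip}(u)^2D/M$.

Choose $M$ large and then $\delta$ small. ∎

### A.3 The cost of one crossing

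**Lemma 3.** *Let $\psi(z)=p(z)e^{-z^2/2}$, where $p$ is a complex polynomial of degree at most $k$. Suppose $|\psi|\le M$ on $\mathbb R$. Then:*

*(a) $|\psi(\pm R\cosh r)|\le Me^{-k(\sinh r\cosh r-r)}$ for all $r\ge0$;*

*(b) $|\psi'|\le3RM$ on $\mathbb R$.*

*Proof.* Put $z=\frac R2(\zeta+\zeta^{-1})$. The function
$$\zeta^k\,\psi(z)\,e^{\frac k4(\zeta^{-2}-\zeta^2)}=\zeta^kp(z)\,e^{-\frac k2(1+\zeta^2)}$$
is entire in $\zeta$. On $|\zeta|=1$ its modulus is $|\psi(z)|\le M$. Apply the maximum principle at $\zeta=e^{-r-i\vartheta}$, where $r\ge0$:
$$|\psi(R\cosh(r+i\vartheta))|\le M\exp\big(kr-\tfrac k2\sinh2r\cos2\vartheta\big).$$
Taking $\vartheta\in\{0,\pi\}$ gives (a).

If $|\operatorname{Im}z|\le1/R$, then $2k\sinh r\,|\sin\vartheta|\le1$. The exponent is then
$$k(r-\sinh r\cosh r)+2k\sinh r\cosh r\sin^2\vartheta\ \le\ r-\sinh r\cosh r+\cosh r.$$
The right side is largest at $\sinh r=\frac12$, where it is less than $1.05<\ln3$. So $|\psi|\le3M$ on this strip, and Cauchy's estimate gives (b). ∎

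**Lemma 4.** *If $p\in\mathcal P_k$ is univariate and $p(x_0)=\frac12$, then $\mathcal N(d(p))\ge\varphi(x_0)/(400\sqrt k)$.*

*Proof.* We may take $x_0$ to be a solution nearest the origin. Choose $b\in\{0,1\}$ with $d(p)=|p-b|$ on $[-|x_0|,|x_0|]$. Put $\psi=(p-b)\varphi$, $M=\max|\psi|$ and $\varphi_0=\varphi(x_0)$. Considering points inside and outside that interval gives
$$|\psi|\le d(p)\varphi+\varphi_0\quad\text{on }\mathbb R.$$

Suppose $M\ge4\varphi_0$. By Lemma 3(b), $|\psi|\ge M/2$ on an interval of length $1/(3R)$. Hence $\mathcal N(d(p))\ge\varphi_0/(3R)$.

Suppose instead $M<4\varphi_0$, so that $|\psi'|\le12R\varphi_0$. Take the interval of length $1/(100R)$ that starts at $x_0$ and points toward the origin, in either direction if $x_0=0$. On it, $0.38\varphi_0\le|\psi|\le0.62\varphi_0$ and $\varphi\ge0.99\varphi_0$. Thus
$$d(p)\varphi\ge\min\{|\psi|,\varphi-|\psi|\}\ge0.37\varphi_0.$$
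Integrating over the interval gives the claim. ∎

**Proposition 1.** *If $\mu$ is $\kappa$-conditioned and $p\in\mathcal P_k$, then*
$$v(\mu(p))\le1004\sqrt{\kappa k}\;\mu(d(p)).$$

*Proof.* The restriction of $p$ to a line has degree at most $k$. By Lemma 2 with $u=p$ and $\epsilon\to0$, it suffices to treat a density $e^{-V}$ on $\mathbb R$ with $1\le V''\le\kappa$.

Call $x_0$ a crossing if $p(x_0)=\frac12$. At a crossing, put $y_0=V'(x_0)/\sqrt\kappa$ and $y=y_0+\sqrt\kappa(x-x_0)$. Since $V''\le\kappa$,
$$e^{-V(x)}\ge e^{-V(x_0)}\,\varphi(y)/\varphi(y_0).$$
Lemma 4 in the variable $y$ gives $e^{-V(x_0)}\le400\sqrt{\kappa k}\,\mu(d(p))$.

Let $x_-\le x_+$ be the nearest crossings on the two sides of the mode, allowing infinite values when there are none. Since $V''\ge1$, the tail beyond $x_\pm$ has mass at most $\sqrt{\pi/2}\,e^{-V(x_\pm)}$. The function $b=\mathbb 1\{p>\frac12\}$ is constant on $(x_-,x_+)$. Therefore
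$$v(\mu(b))\le400\sqrt{2\pi}\,\sqrt{\kappa k}\;\mu(d(p)).$$
Finally, $|\mu(p)-\mu(b)|\le\mu(d(p))$ and $400\sqrt{2\pi}+1<1004$. ∎

### A.4 Proof of Theorem 1

Let $q$ take values in $[0,1]$ and let $p\in\mathcal P_k$. We have $d(p)\le v(q)+|q-p|$ and $v(\mu(q))\le v(\mu(p))+\mu(|q-p|)$. Proposition 1 gives
$$\mu(|q-p|)+\mu(v(q))\ge\frac{v(\mu(q))}{C_0\sqrt{\kappa k}}.\tag{3}$$
Lemma 1 and the bound $\ell_\beta(t)\ge\beta(1-\beta)|t|$ give
$$\Delta_j(q)\ge\sum_l\omega_{jl}\min_{p\in\mathcal P_k}\mu_l(|q(\cdot,l)-p|).\tag{4}$$
Apply (3) to each term of (4). ∎

## B Proofs for Section 5

### B.1 The lower bound in Theorem 2

**Proposition 2.** *For each $\beta\in(0,1)$ there is a sequence $\epsilon_k\to0$ such that every Gaussian $\mu$, in any dimension, and every $p\in\mathcal P_k$ satisfy*
$$R\,\mu(L_\beta(p))\ge\pi\beta(1-\beta)\,\mathcal I(\mu(p))-\epsilon_k.$$

*Proof.* The function $\mathcal I$ is bounded and continuous. By Lemma 2 with $\kappa=1$, it suffices to treat $\mu=\mathcal N$.

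Suppose the inequality without $\epsilon_k$ fails by a fixed positive amount for polynomials $p_k$, along a sequence $k\to\infty$. Then the measures
$$\sigma_k=R\,L_\beta(p_k)\,\varphi\,dx$$
have bounded mass, and $\mathcal N(d(p_k))=O(1/R)$. Pass to a subsequence along which $\sigma_k$ converges vaguely to a finite measure $\sigma$.

*Step 1: bounds on $p_k$.* Let $\psi_k=p_k\varphi$ and $M_k=\max|\psi_k|$. We have $|\psi_k|\le\varphi+d(p_k)\varphi$, so $\int|\psi_k|=O(1)$. By Lemma 3(b), $|\psi_k|\ge M_k/2$ on an interval of length $1/(3R)$. Hence
$$\frac{M_k/2-1}{3R}\le\mathcal N(d(p_k)),$$
and $M_k=O(1)$. Lemma 3(b) now shows that $|p_k'|=O(R)$ on each compact interval.

*Step 2: convergence to a step function.* Let $b_k=\mathbb 1\{p_k>1-\beta\}$, so that $L_\beta(p_k)=\ell_\beta(b_k-p_k)$. Let $Z$ be the set of points $t$ such that every neighborhood of $t$ meets $\{p_k=1-\beta\}$ for infinitely many $k$.

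We have $L_\beta(1-\beta)>0$. By Step 1, each solution of $p_k=1-\beta$ in a given compact interval has $\sigma_k$-mass bounded below within distance $O(1/R)$. So $\sigma$ has an atom at each point of $Z$, with mass bounded below on compact intervals. It follows that $Z$ is locally finite.

On each compact interval disjoint from $Z$, the function $b_k$ is constant for large $k$. After a diagonal extraction, there is a $\{0,1\}$-valued step function $b$, with jumps only in $Z$, such that $b_k=b$ eventually on each such interval. Since $\mathcal N(|p_k-b_k|)=O(1/R)$, we get $\mathcal N(p_k)\to\mathcal N(b)$.

The Gaussian isoperimetric inequality on the line [24] states that
$$\sum_{t\text{ a jump of }b}\varphi(t)\ge\mathcal I(\mathcal N(b)).$$
Also, $\liminf\sigma_k(\mathbb R)\ge\sigma(\mathbb R)$. We therefore reach a contradiction once we prove
$$\sigma(\{t\})\ge\pi\beta(1-\beta)\varphi(t)\quad\text{at every jump }t.\tag{5}$$

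*Step 3: periodizing the polynomial.* Fix a jump $t$, of size $\iota\in\{-1,1\}$. Let $J$ be a compact interval around $t$ containing no other point of $Z$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $J$, and equal to $1$ near $t$.

Fix $1<s'<s$ and put $h=2\pi/(sR)$. Define
$$\Pi u(x)=\sum_{n\in\mathbb Z}u(x+nh).$$
We claim that $\Pi(\chi p_k)$ is within $o(1)$ of a constant, uniformly in $x$.

Write $\chi p_k=(\chi/\varphi)\psi_k$, and let $\eta$ be the Fourier transform of $\chi/\varphi$. This is a fixed Schwartz function. By Poisson summation, $\Pi(\chi p_k)$ differs from its mean by at most
$$\frac1{2\pi h}\int|\hat\psi_k(z)|\sum_{n\ne0}|\eta(nsR-z)|\,dz.$$
The inner sum is $O(1)$ for all $z$, and it is $O(R^{-3})$ for $|z|\le s'R$.

The function $\hat\psi_k$ is a polynomial of degree at most $k$ times $e^{-z^2/2}$. It is bounded on $\mathbb R$ by $\int|\psi_k|=O(1)$. By Lemma 3(a), the integral of $|\hat\psi_k|$ over $|z|>s'R$ is exponentially small in $k$. The displayed expression is therefore $O(1/R)$, which proves the claim.

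*Step 4: periodizing the jump.* Away from $t$, the derivative of $\chi b$ is $\chi'b$. This function is smooth and compactly supported, with integral $-\iota$. Comparing a Riemann sum with the integral gives $\Pi(\chi'b)=-\iota/h+O(1)$. Hence
$$\Pi(\chi b)(t+hy)=\text{const}-\iota y+O(h),\qquad 0<y<1.$$
For large $k$ we have $b_k=b$ wherever $0<\chi<1$, so $\chi(b_k-b)$ is integer-valued. Combining this with Step 3, there are constants $c_k$ such that, uniformly in $y\in(0,1)$,
$$\Pi\big(\chi(b_k-p_k)\big)(t+hy)\equiv c_k-\iota y+o(1)\pmod1.$$

As $y$ ranges over $(0,1)$, the quantity $c_k-\iota y$ is uniform modulo $1$. Subadditivity and positive homogeneity of $\ell_\beta$ now give
$$\begin{aligned}
\int\chi L_\beta(p_k)\,dx
&\ge h\int_0^1\ell_\beta\Big(\Pi\big(\chi(b_k-p_k)\big)(t+hy)\Big)dy\\
&\ge h\Big(\int_0^1\min\{(1-\beta)y,\beta(1-y)\}\,dy-o(1)\Big)\\
&=h\Big(\frac{\beta(1-\beta)}2-o(1)\Big).
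\end{aligned}$$
Thus
$$\sigma(J)\ge\limsup\sigma_k(J)\ge\frac{\pi\beta(1-\beta)}s\min_J\varphi.$$
Shrinking $J$ and letting $s\downarrow1$ proves (5). ∎

Now let $f$ be $\{0,1\}$-valued and let $p\in\mathcal P_k$. We claim that, after enlarging $\epsilon_k$,
$$R\,\mu(\ell_\beta(f-p))\ge\pi\beta(1-\beta)\,\mathcal I(\mu(f))-\epsilon_k.\tag{6}$$
If the left side is at least $1$, this is immediate. Otherwise $|\mu(f)-\mu(p)|\le1/(\beta(1-\beta)R)$. Then (6) follows from Proposition 2, the bound $\ell_\beta(f-p)\ge L_\beta(p)$, and uniform continuity of $\mathcal I$.

Substituting (6) into Lemma 1 proves the lower bound in Theorem 2. ∎

### B.2 The upper bound in Theorem 2

**Lemma 5.** *Let $S,\xi$ be random variables with $|\xi|\le1$. Suppose $\mathbb Ee^{tS}\le e^{t^2/2}$ for all real $t$, and $\mathbb E[\xi S^n]=0$ for $0\le n\le k$. Then, for $s\in[-1,1]$,*
$$|\mathbb E[\xi e^{isRS}]|\le|s|\,\big(|s|\,e^{(1-s^2)/2}\big)^k.$$

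*Proof.* The entire function $F(z)=e^{z^2/4}\,\mathbb E[\xi e^{izS}]$ vanishes to order at least $k+1$ at zero. It satisfies $|F(z)|\le e^{|z|^2/4}$. Schwarz's lemma on $|z|\le R$ gives $|F(sR)|\le|s|^{k+1}e^{k/2}$. Divide by $e^{s^2k/2}$. ∎

Note that $se^{(1-s^2)/2}$ increases strictly from $0$ to $1$ on $[0,1]$.

We also use **Hörmander's inequality** [23]. Let $u:\mathbb R\to\mathbb R$ be bounded and Lipschitz, with $-M_1\le u'\le M_2$ almost everywhere for some $M_1,M_2>0$. If the distributional Fourier transform of $u$ vanishes on $(-1,1)$, then
$$|u|\le\pi M_1M_2/(M_1+M_2).$$

Suppose Assumption 1 holds with equality, and let $w\in\mathcal W_k$. The function $\xi_l=w(j\mid\cdot,l)-\beta_{jl}$ takes values in $[-\beta_{jl},1-\beta_{jl}]$ and is orthogonal to $\mathcal P_k$ under $\mu_l$. It vanishes if $\beta_{jl}\in\{0,1\}$. Moreover,
$$P_j\big(g_j(f,w)-g_j(f,w^*)\big)=\sum_l\rho_l\,\mu_l(f(\cdot,l)\,\xi_l).$$

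Constant pieces of a linear classifier contribute zero. For the other pieces, condition $\xi_l$ on the standardized score. It then suffices to prove the following. If $\xi_k:\mathbb R\to[-\beta,1-\beta]$ is orthogonal to $\mathcal P_k$ under $\mathcal N$, and $t_k\in\mathbb R$, then
$$\limsup_k\Big(R\int_{t_k}^\infty\xi_k\varphi-\pi\beta(1-\beta)\varphi(t_k)\Big)\le0.\tag{7}$$

Put $u_k(y)=R\int_{t_k+y/R}^\infty\xi_k\varphi$. This function is integrable because $\mathcal N(\xi_k)=0$. Its derivative is $-(\xi_k\varphi)(t_k+y/R)$, so it is 1-Lipschitz. By Lemma 5,
$$|\hat u_k(s)|\le R\big(|s|e^{(1-s^2)/2}\big)^k\to0,$$
uniformly on compact subsets of $(-1,1)$.

Take a Schwartz function $K$ with $\int K=1$ and $\hat K$ supported in $[-\frac12,\frac12]$. Then $u_k*K\to0$ uniformly, while $|u_k-u_k*K|\le\int|yK(y)|\,dy$. So the $u_k$ are uniformly bounded.

Every subsequence thus has a further subsequence along which $u_k\to u$ locally uniformly and $\varphi(t_k)\to\varphi_\infty$. The limit $u$ is bounded, its Fourier transform vanishes on $(-1,1)$, and
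$$-(1-\beta)\varphi_\infty\le u'\le\beta\varphi_\infty.$$
If $\varphi_\infty>0$, Hörmander's inequality gives $u(0)\le\pi\beta(1-\beta)\varphi_\infty$. If $\varphi_\infty=0$, then $u$ is constant, and the condition on its Fourier transform forces $u=0$. This proves (7). ∎

### B.3 Proof of Theorem 3

Fix a product distribution $\mu$ as in the theorem. Standardize the coordinates and write polynomials in multilinear form. Let $Z$ be a vector of independent standard normal variables, independent of $X$.

**Lemma 6.** *Let $p\in\mathcal P_k$ satisfy $\mu(|p|)\le M$, and let $\delta\in(0,1]$. There is a set $J$ of size at most $C^k\delta^{-6}$, where $C=C(\lambda,M)$, such that every 1-Lipschitz $L$ satisfies*
$$\big|\mu(L(p))-\mathbb E\,L\big(p(X_J,Z_{J^c})\big)\big|\le\delta.$$

*Proof.* This is the replacement argument of [15]. The constant $C$ may increase from line to line.

We use hypercontractivity [15]: a multilinear polynomial $Q$ of degree at most $k$, in independent variables that are each a standardized bit as above or a standard normal, satisfies $\|Q\|_3\le C^k\|Q\|_2$. By Hölder's inequality this also gives $\|Q\|_2\le C^k\|Q\|_1$.

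Let $I_i=\|\partial_ip\|_2^2$. Then $\sum_iI_i\le k\|p\|_2^2\le C^k$. The set $J=\{i:I_i>\tau\}$ therefore has size at most $C^k/\tau$.

Choose a smooth $\Psi$ with $|\Psi-L|\le\delta/3$ and $|\Psi'''|\le C\delta^{-2}$. Replace the coordinates outside $J$ by Gaussians, one at a time. The first two moments agree. By Taylor's theorem and hypercontractivity, replacing coordinate $i$ changes $\mathbb E\Psi(p)$ by at most $C^k\delta^{-2}I_i^{3/2}$.

The total change is at most $C^k\delta^{-2}\sqrt\tau$. This is at most $\delta/3$ if $\tau=\delta^6/(9C^{2k})$. ∎

By multilinearity, the mean of $p(X_J,Z_{J^c})$ given $X_J$ is $p_J=\mathbb E_\mu[p\mid X_J]$. For $\{0,1\}$-valued $f$ and $a_J=\mathbb E_\mu[f\mid X_J]$, we have
$$\mathbb E|p_J-a_J|\le\mu(|p-f|).$$

*Part (a).* Let $p$ minimize $e=\mu(|f-p|)$, so $\mu(|p|)\le2$. Apply Lemma 6 with $L=d$ and $\delta=\epsilon/(1004\sqrt k)$. Apply Proposition 1 conditionally on $X_J$, adding an unused Gaussian variable if $J^c$ is empty. Since $d(p)\le|f-p|$, we obtain
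$$\mathbb E\,v(a_J)\le e+1004\sqrt k\,(e+\delta)\le C_0\sqrt k\,e+\epsilon.\tag{8}$$
The factor $k^3$ in $\delta^{-6}$ is absorbed into $C^k$. Now use (4).

*Part (b).* Let $p$ minimize $e=\mu(\ell_\beta(f-p))$. By Lemma 1, it suffices to find $J$ with
$$Re\ge\pi\beta(1-\beta)\,\mathbb E\,\mathcal I(a_J)-\epsilon_k.$$
If $Re\ge1$, take $J$ empty. Otherwise $\mu(|f-p|)\le1/(\beta(1-\beta)R)$, so $\mu(|p|)$ is bounded in terms of $\beta$.

Apply Lemma 6 with $L=L_\beta$ and $\delta=1/k$, and apply Proposition 2 conditionally on $X_J$. This gives
$$R(e+1/k)\ge\pi\beta(1-\beta)\,\mathbb E\,\mathcal I(p_J)-\epsilon_k.$$
Finally, $\mathbb E|p_J-a_J|=O(1/R)$, and $\mathcal I$ is bounded and uniformly continuous. We may therefore replace $p_J$ by $a_J$ after enlarging $\epsilon_k$. ∎

### B.4 Proof of Corollary 1

The two inequalities in (i) are (3), and (6) with $\beta=\frac12$. For a halfspace, the Hahn–Banach step of Lemma 1 expresses $\frac12\min_p\mu(|f-p|)$ as $\mu(f\xi)$, where $|\xi|\le\frac12$ and $\xi$ is orthogonal to $\mathcal P_k$. Inequality (7) then gives the matching upper bound. Part (ii) follows from (8). ∎

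## C Proofs for Section 6

*Proof of Theorem 4(a).* The characteristic function $\phi_U$ of $U$ is supported in $[-\frac12,\frac12]$. Up to scaling, it is a fourfold convolution of the indicator of $[-\frac18,\frac18]$.

The identities $\int\sin^4x/x^4\,dx=2\pi/3$ and $\int\sin^4x/x^2\,dx=\pi/2$ give $\mathbb EU^2=48$. Thus $\mathbb E|U|<7$. Given $U$, the decision changes only if the score lies in an interval of length $|U|/\sqrt k$. This proves $\mathbb E|\tilde f-f|\le7B/\sqrt k$.

Fix $w\in\mathcal W_k$ and condition on $\hat G=l$. Put $S=\theta_l\cdot X$ and $\xi=w(j\mid X,l)-w^*(j\mid X,l)$. These satisfy the hypotheses of Lemma 5. By Fourier inversion,
$$\tilde f(X,l)=\frac12+\frac1\pi\int_0^{\sqrt k/2}\phi_U(z/\sqrt k)\,\frac{\sin(z(S-t_l))}z\,dz.$$
Since $\xi$ has conditional mean zero, substituting $z=sR$ gives
$$\big|\mathbb E[\xi\tilde f\mid\hat G=l]\big|\le\frac1\pi\int_0^{1/\sqrt8}\big(se^{(1-s^2)/2}\big)^kds\le0.55^k\le e^{-k/2}.$$
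The left side is zero if $f(\cdot,l)$ is constant. Average over $l$ and divide by $P_j$. ∎

*Proof of Theorem 4(b).* Write $g=(g_1,\dots,g_m)$ and $\eta=e^{-k/2}/P_{\min}$, so $\eta\le\alpha$. Let $q^*$ be any mixture of linear classifiers with $\|g(q^*,w^*)\|_\infty\le\alpha$. Obtain $\tilde q$ by randomizing each component as in (a). The bounds in (a) pass to mixtures. Put
$$g^\circ=(1-\eta/\alpha)\,g(q^*,w^*),\qquad y=g^\circ-g(\tilde q,w^*).$$

We have $g_j(q,w^*)=\mathbb E[q\,(w^*(j\mid X,\hat G)-P_j)]/P_j$. It follows that
$$\sum_jP_jy_j=0,\qquad \|y\|_\infty\le\eta+\frac{7B}{P_{\min}\sqrt k}.$$
Choose $c\in\mathbb R^{\hat m}$ with $Tc=y$ and $\|c\|_\infty\le\delta:=A\|y\|_\infty$. Then $\mathbb Ec_{\hat G}=\sum_jP_jy_j=0$. Every $w\in\mathcal W_k$ has the same confusion matrix, so $g(c_{\hat G},w)=y$ for all such $w$.

Define
$$q=\frac{\tilde q+c_{\hat G}+\delta}{1+2\delta}.$$
This is a mixture of $\tilde q$ and a classifier that depends only on $\hat G$. It is therefore a mixture of linear classifiers. For every $w\in\mathcal W_k$,
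$$\|g(q,w)\|_\infty\le\|g^\circ\|_\infty+\|g(\tilde q,w)-g(\tilde q,w^*)\|_\infty\le(\alpha-\eta)+\eta.$$
So $q$ is feasible.

Since $|q-\tilde q|\le2\delta$, its error exceeds that of $q^*$ by at most $7B/\sqrt k+2\delta$. The rows of $T$ are probability vectors, so $A\ge1$. The stated bound follows on taking the infimum over $q^*$. ∎

## D Proofs for Section 7

*Proof of Corollary 2.* Assumption 1 holds with equality, with $\mu_l=N(0,\mathrm{Id})$ and $\omega_{jl}=\gamma(1-\gamma)$. Also,
$$g_1(q,w^*)=-g_2(q,w^*)=(\tfrac12-\gamma)(a_1-a_2).$$
Every classifier has error at least $\frac12\sum_l|a_l-\frac12|=\frac12-\frac12\sum_lv(a_l)$.

By Theorem 2, uniformly over deterministic $f$,
$$\frac{\Delta_j(f)}\alpha\ge\frac{\mathcal I(a_1)+\mathcal I(a_2)}{2\sqrt\tau\,\varphi(0)}-o(1).\tag{9}$$
For linear $f$, equality holds up to $o(1)$.

*Deterministic problem.* Feasibility forces $a_1-a_2\to0$. By (2) and (9), $\mathcal I(a_l)\le\sqrt\tau\varphi(0)+o(1)$. Let $t_0=\sqrt{\max\{0,\ln(1/\tau)\}}$. Then $|a_l-\frac12|\ge\Phi(t_0)-\frac12-o(1)$, which gives the lower bound.

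Conversely, fix $t>t_0$. The classifier $\mathbb 1\{x_1>t\}$ has zero true disparity and is eventually feasible, by equality in (9) for it and its complement. Its error is $\Phi(t)-\frac12$.

*Averaged problem.* Concavity of $\mathcal I$ on $[0,1]$ gives $\mathcal I(a)\ge2\varphi(0)v(a)$. Taking (2) and (9) in expectation yields
$$\mathbb E_f\sum_lv(a_l)\le\sqrt\tau+o(1).$$
The error is therefore at least $(1-\sqrt\tau)/2-o(1)$. Conversely, use $\mathbb 1\{x_1>0\}$ with any fixed probability below $\min\{1,\sqrt\tau\}$, and a constant classifier otherwise. This mixture is eventually feasible and approaches the stated error.

*Stochastic problem.* Randomize $\mathbb 1\{x_1>0\}$ as in Theorem 4(a), with $B=\varphi(0)$. Its true disparity is zero. It is feasible when $k\ge2\ln(2/\alpha)$, and its error is at most $3/\sqrt k$.

Conversely, let a feasible $q$ have error $e$. Since $Y$ is binary, $\frac12\sum_lr_l\le e$. Theorem 1 and (2) give
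$$\frac{\alpha}{2\gamma(1-\gamma)}+e\ge\frac{1/2-e}{C_0\sqrt k}.$$
If $k=o(k^*)$, then $\alpha=o(1/\sqrt k)$, and so $e=\Omega(1/\sqrt k)$. ∎

*Proof of Corollary 3.* Let $h_1,h_2$ be the feature densities of the two groups. Both dominate
$$\frac{h_1h_2}{h_1+h_2}\ \propto\ \frac{e^{-|x|^2/2}}{\cosh(u\cdot x)}.$$
The function on the left has total mass $\zeta\ge\frac12\int\min\{h_1,h_2\}=\Phi(-|u|)$. Its normalization $\mu$ is $(1+|u|^2)$-conditioned. Assumption 1 holds with $\mu_l=\mu$ and $\rho_{jl}=\zeta T_{jl}/2$, so $\omega_{jl}=\zeta\gamma(1-\gamma)$.

By Theorem 1 and (2), a feasible deterministic classifier has $v(a_l)=O(\alpha\sqrt k)=o(1)$. Each $f(\cdot,l)$ is therefore constant outside a set of $\mu$-measure $o(1)$.

The density of either group with respect to $\mu$ depends only on $u\cdot x$, and its distribution does not depend on $D$. So the exceptional sets also have probability $o(1)$ in the population. The constants for $l=1,2$ must eventually agree, since otherwise $|g_1(f,w^*)|\to\frac12-\gamma>0$.

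Finally, center the features within each noisy group and divide by $\sqrt{1+|u|^2}$. By Hoeffding's lemma, Assumption 2 holds, with $B=\sqrt{(1+|u|^2)/(2\pi)}$. Theorem 4(b) applies with $A=1/(1-2\gamma)$ and gives the second claim. ∎
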